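\documentclass[final,1p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{frontmatter}

\title{Runge-Kutta methods and the ADI iteration:\\ A proof by Schur decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bertram and Fa{\ss}bender applied Runge-Kutta methods to the integral that solves a
Lyapunov equation. They showed that an algebraic condition on the Butcher tableau keeps
the residual of low rank and makes the method equivalent to a diagonally implicit method
and to the ADI iteration. This paper gives a short proof of the equivalence. Once the stages
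are scaled by the square roots of the weights, the condition prescribes the Hermitian part
of the tableau, and hence its Schur form. The columns of the stage equation in Schur form
are the ADI steps. The proof also shows that the low rank factors agree up to a unitary
matrix which does not depend on the Lyapunov equation. We clarify in what sense the
condition is necessary and derive the corresponding results for Sylvester equations.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $A\in\R^{n\times n}$ be stable, that is, let its eigenvalues have negative real part,
and let $b\in\R^n$. The Lyapunov equation
\begin{equation}\label{eq:lyap}
  A\mathcal P+\mathcal PA^\T+bb^\T=0
\end{equation}
then has the solution $\mathcal P=\int_0^\infty e^{At}bb^\T e^{A^\T t}\,\mathrm dt$.
For large $n$ one seeks an approximation $\mathcal P\approx ZZ^\Hh$ in which $Z$ has few
columns. We will also treat the Sylvester equation
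\begin{equation}\label{eq:sylv}
  A\mathcal Y-\mathcal YB=fg^\T .
\end{equation}
Numerical methods for both problems are surveyed in \cite{Sim16}.

A standard way of computing $Z$ is the low rank alternating direction implicit (ADI)
iteration \cite{LiW02,Kue16,SchS24}. Another is to apply a Runge-Kutta method to
\begin{equation}\label{eq:ode}
  P'=hh^\T,\quad h'=Ah,\qquad P(0)=0,\quad h(0)=b,
\end{equation}
whose solution satisfies $AP+PA^\T+bb^\T=hh^\T$. Bertram and Fa{\ss}bender \cite{BerF19}
connected the two approaches. They gave a condition on the tableau under which this
invariant is preserved (their Theorem~2). Their main result is that every method
satisfying the condition is equivalent to a diagonally implicit Runge-Kutta (DIRK) method,
to a sequence of $1$-stage methods, and to the ADI iteration (their Theorems~3--5). All
references to their work on this question are to the preprint \cite{BerF19}.

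Their proof is indirect. The update of $h$ is written with Kronecker products and expressed
through the stability function by diagonalizing $A$. A density argument covers the remaining
matrices $A$. A determinant formula shows that the stability function depends only on the
eigenvalues of the tableau. Finally, $P$ is recovered from $h$ through the invariant and
the unique solvability of a Lyapunov equation. In later work the same authors
identified the column space of $Z$ as a rational Krylov subspace \cite{BerF20a}, and proved
a uniqueness theorem for approximations with low rank residual from such a subspace
\cite[Thm.~3.1]{BerF20b}. That theorem offers a second indirect route. It rests on rational
Arnoldi decompositions and assumes that the subspace is not invariant.

In this paper the given method is transformed directly into the DIRK method by one unitary
change of the stages. Apart from matrix multiplication, the only tool is Schur's theorem,
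applied to an $s\times s$ matrix, where $s$ is the number of stages. None of the steps
listed above is needed, not even the invariant. The conclusion is somewhat stronger than in
\cite{BerF19}, since it relates the factors $Z$ and not only the products $ZZ^\Hh$.

The ingredients have a history. A triangular matrix is determined by its diagonal and its
Hermitian part; this is the idea behind Liv\v{s}ic's triangular model, see \cite{DubKMM24}.
A discrete time version underlies the triangular input normal pairs of \cite{MulR18}.
Decoupling the stages by a similarity transformation of the tableau goes back to Butcher
\cite{But76}. Closest to our argument is the work of Wolf and Panzer
\cite[Lemma~3.1, Thm.~3.4]{WolP13}. They start from the ADI iteration, show that its factor
solves a Sylvester equation with a triangular coefficient of the form \eqref{eq:entries},
and deduce the residual formula. Our contribution is the observation that every tableau in
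question is brought to that form by a transformation which leaves the approximation of
$\mathcal P$ unchanged. We know of no earlier proof of the theorem along these lines.

Section~\ref{sec:prelim} recalls the two iterations. Section~\ref{sec:lyap} treats the
Lyapunov equation, with the main result in Section~\ref{sec:main}. The necessity of the
condition on the tableau is stated in \cite[Thm.~2]{BerF19} under a hypothesis that is too
weak; a counterexample and a corrected statement are given in Section~\ref{sec:nec}.
Section~\ref{sec:sylv} deals with the Sylvester equation, and Section~\ref{sec:concl}
concludes. The proof of the main result does not use Sections~\ref{sec:inv}, \ref{sec:nec}
or~\ref{sec:sylv}.

\section{Preliminaries}\label{sec:prelim}
We write $\C_+$ and $\C_-$ for the open right and left half-planes, $\R_+$ for the positive
reals, $\sigma(\cdot)$ for the spectrum and $\one$ for a vector of ones. Eigenvalues are
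listed with algebraic multiplicity. Schur's theorem \cite[Thm.~2.3.1]{HorJ13} is used in
the following form: if $S\in\C^{s\times s}$ has the eigenvalues $\mu_1,\dots,\mu_s$, in any
prescribed order, then there is a unitary $Q$ such that $Q^\Hh SQ$ is upper triangular with
diagonal $\mu_1,\dots,\mu_s$.

\subsection{Runge-Kutta quadrature}
A tableau consists of a matrix $\Lambda\in\C^{s\times s}$ and weights $\beta\in\R_+^s$. Put
$D=\diag(\beta)$. Applied to \eqref{eq:ode} with step sizes $\omega_j>0$, the method of
\cite[Alg.~2]{BerF19} starts from $h_0=b$, $Z_0=[\ ]$ and computes
\begin{equation}\label{eq:rk}
\begin{aligned}
  \cH_j&=h_{j-1}\one^\T+\omega_jK_j\Lambda^\T, & K_j&=A\cH_j,\\
  h_j&=h_{j-1}+\omega_jK_j\beta, & Z_j&=[Z_{j-1},\ \cH_j(\omega_jD)^{1/2}].
\end{aligned}
\end{equation}
The approximation of $\mathcal P$ is $P_j=Z_jZ_j^\Hh$. The first line determines the stages
$\cH_j\in\C^{n\times s}$ uniquely if $\omega_j\mu\lambda\ne1$ for all
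$\mu\in\sigma(\Lambda)$ and $\lambda\in\sigma(A)$, which we always assume. It is automatic
for $\sigma(\Lambda)\subset\C_+$, because $1/\lambda\in\C_-$.

The condition on the tableau studied in \cite{BerF19} is
\begin{equation}\label{eq:M}
  M:=D\overline\Lambda+\Lambda^\T D-\beta\beta^\T=0.
\end{equation}
For real tableaus this is Cooper's condition for the conservation of quadratic invariants
\cite{Coo87}. For $\mu_1,\dots,\mu_s\in\C_+$ it is satisfied by the DIRK tableau
\begin{equation}\label{eq:dirk}
  \Lambda=\begin{bmatrix}
    \mu_1\\
    \beta_1&\mu_2\\
    \vdots&\ddots&\ddots\\
    \beta_1&\cdots&\beta_{s-1}&\mu_s
  \end{bmatrix},\qquad \beta_k=2\Real\mu_k .
\end{equation}
The case $s=1$ is called the $1$-stage method with parameter $\mu_1$.

\subsection{The ADI iteration}
Given shifts $\alpha_j\in\C_-$, the residual based ADI iteration \cite[Alg.~3.2]{Kue16}
starts from $W_0=b$ and an empty factor. Step $j$ computes
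\begin{equation}\label{eq:adi}
  (A+\alpha_jI)V_j=W_{j-1},\qquad W_j=W_{j-1}-2\Real(\alpha_j)V_j,
\end{equation}
and appends the column $\sqrt{-2\Real\alpha_j}\,V_j$ to the factor.

\section{Lyapunov equation}\label{sec:lyap}
As in \cite{BerF19}, we work with a single column $b$. If $b$ has several columns, both
iterations act on each of them separately and the resulting approximations are added, so
the equivalences below carry over.

\subsection{A scaled form of the Runge-Kutta step}
A step of size $\omega_j$ is a step of size $1$ with the tableau
$(\omega_j\Lambda,\omega_j\beta)$, for which $M$ becomes $\omega_j^2M$. It is therefore
enough to study one step of size $1$ from an arbitrary $h\in\C^n$ to $h_+$. The tableau may
then change from step to step. Let $X=\cH D^{1/2}$ be the block appended to $Z$, and set
\[
  S=D^{-1/2}\Lambda^\T D^{1/2},\qquad u=D^{1/2}\one .
\]
In these variables the step \eqref{eq:rk} reads
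\begin{equation}\label{eq:step}
  X=hu^\Hh+AXS,\qquad h_+=h+AXu,\qquad P_+=P+XX^\Hh,
\end{equation}
and
\begin{equation}\label{eq:N}
  S+S^\Hh-uu^\Hh=D^{-1/2}MD^{-1/2}.
\end{equation}

\subsection{The residual}\label{sec:inv}
The residual formula of \cite{BerF19} follows from \eqref{eq:step} by the classical
computation for quadratic invariants.

\begin{thm}\label{thm:res}
The iterates \eqref{eq:rk} satisfy
\[
  AP_j+P_jA^\T+bb^\T=h_jh_j^\Hh+\sum_{i=1}^j\omega_i^2K_iMK_i^\Hh .
\]
Hence $M=0$ implies, for all $j$, the invariant
\begin{equation}\label{eq:inv}
  AP_j+P_jA^\T+bb^\T=h_jh_j^\Hh .
\end{equation}
Conversely, if \eqref{eq:inv} holds for $j=1$ and $K_1$ has rank $s$, then $M=0$.
\end{thm}

\begin{proof}
Let $F=AX=KD^{1/2}$. Substituting $X=hu^\Hh+FS$ and $h_+=h+Fu$ gives
\begin{equation}\label{eq:defect}
  FX^\Hh+XF^\Hh=h_+h_+^\Hh-hh^\Hh+F(S+S^\Hh-uu^\Hh)F^\Hh .
\end{equation}
The left-hand side is the increment of $AP+PA^\T$, and by \eqref{eq:N} the last term is
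$KMK^\Hh$. Now sum over the steps. For the converse, cancel $K_1$ and $K_1^\Hh$ in
$K_1MK_1^\Hh=0$.
\end{proof}

\subsection{Methods with one stage}
A step of the $1$-stage method and an ADI step differ only by scalar factors.

\begin{thm}\label{thm:one}
Let step $j$ of \eqref{eq:rk} use $\omega_j=1$ and the $1$-stage method with parameter
$\mu_j\in\C_+$. Let $\alpha_j=-1/\mu_j$ in \eqref{eq:adi}, and let $W_0=c_0h_0$ with
$|c_0|=1$. Then
\[
  W_j=c_jh_j,\qquad \sqrt{-2\Real\alpha_j}\,V_j=d_j\sqrt{2\Real\mu_j}\,\cH_j,
\]
where $c_j=-c_{j-1}\overline{\alpha_j}/\alpha_j$ and $d_j=c_{j-1}|\alpha_j|/\alpha_j$ have
modulus one. In particular, both iterations give the same approximation of $\mathcal P$ in
every step.
\end{thm}

\begin{proof}
With $\mu=\mu_j$ and $\alpha=\alpha_j$ the two steps are
\begin{align*}
  h_{j-1}&=(I-\mu A)\cH_j, & h_j&=(I+\overline\mu A)\cH_j,\\
  W_{j-1}&=\alpha(I-\mu A)V_j, & W_j&=-\overline\alpha(I+\overline\mu A)V_j .
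\end{align*}
So $W_{j-1}=c_{j-1}h_{j-1}$ implies $V_j=(c_{j-1}/\alpha)\cH_j$ and $W_j=c_jh_j$. It
remains to note that $-2\Real\alpha=2|\alpha|^2\Real\mu$.
\end{proof}

\subsection{Methods with several stages}\label{sec:main}
We come to the main result. Together with Theorem~\ref{thm:one}, it contains Theorems~3--5
of \cite{BerF19}.

\begin{thm}\label{thm:main}
Let $A$ be stable, and let $\Lambda\in\C^{s\times s}$ and $\beta\in\R_+^s$ satisfy
\eqref{eq:M}. Let $\Lambda$ have the eigenvalues $\mu_1,\dots,\mu_s\in\C_+$, in any order.
There is a unitary matrix $Q$, independent of $A$ and $h$, with the following property. If
one step with $(\Lambda,\beta)$ from $h$ appends $X$ and ends in $h_+$, then
\begin{enumerate}
\item[(a)] one step of the DIRK method \eqref{eq:dirk} from $h$ appends $XQ$ and ends in
$h_+$;
\item[(b)] the $s$ steps of the $1$-stage methods with parameters $\mu_1,\dots,\mu_s$ do
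the same;
\item[(c)] $s$ ADI steps with the shifts $-1/\mu_1,\dots,-1/\mu_s$ do the same, up to
factors of modulus one in $h_+$ and in the columns of $XQ$.
\end{enumerate}
Thus all four methods yield the same $P_+$. Moreover, $\Lambda-\one\beta^\T$ is similar to
$-\overline\Lambda$.
\end{thm}

\begin{proof}
The matrix $S$ has the same eigenvalues as $\Lambda$. Choose a unitary $Q$ such that
$T=Q^\Hh SQ$ is upper triangular with diagonal $\mu_1,\dots,\mu_s$. Multiplying the columns
of $Q$ by numbers of modulus one, we may assume that $v=Q^\Hh u$ has real nonnegative
entries. By \eqref{eq:N} we have $T+T^\Hh=vv^\T$. On and above the diagonal this says
\begin{equation}\label{eq:entries}
  v_k=\sqrt{2\Real\mu_k},\qquad t_{ik}=v_iv_k\quad(i<k).
\end{equation}
So $(T,v)$ is exactly the pair $(S,u)$ of the DIRK tableau \eqref{eq:dirk}. Since
\eqref{eq:step} can be written as
\begin{equation}\label{eq:tri}
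  XQ=hv^\T+A(XQ)T,\qquad h_+=h+A(XQ)v,
\end{equation}
this proves (a).

Write $XQ=[v_1y_1,\dots,v_sy_s]$ and put $g_k=h+\sum_{i\le k}v_i^2Ay_i$, so that $g_0=h$
and $g_s=h_+$. Column $k$ of the first equation in \eqref{eq:tri}, divided by $v_k$, and
the definition of $g_k$ give
\[
  y_k=g_{k-1}+\mu_kAy_k,\qquad g_k=g_{k-1}+2\Real(\mu_k)Ay_k .
\]
This is the $1$-stage step with parameter $\mu_k$, and it appends $v_ky_k$. Hence (b)
holds, and (c) follows from Theorem~\ref{thm:one}. A unitary factor on the right of $X$
does not change $XX^\Hh$, so $P_+$ is the same in all cases.

Finally, $M=0$ means $(\Lambda-\one\beta^\T)^\T=-D\overline\Lambda D^{-1}$, and every square
matrix is similar to its transpose.
\end{proof}

Applying the theorem to each step, we see that $N$ steps of \eqref{eq:rk} give the same
$P_N$ as $sN$ ADI steps with the shifts $-1/(\omega_j\mu_k)$. The two factors agree up to a
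block diagonal unitary matrix. As the order of the $\mu_k$ was arbitrary, we also recover
the known fact \cite{LiW02} that the ADI approximation does not depend on the order of the
shifts.

\subsection{Necessity of the condition \eqref{eq:M}}\label{sec:nec}
In \cite[Thm.~2]{BerF19} the converse in Theorem~\ref{thm:res} is asserted under the
hypothesis $K_i\neq0$ in place of the rank condition. For $s=1$ this is correct, but for
$s>1$ it is not. Take the implicit midpoint rule with its stage written twice,
\[
  \Lambda=\frac12I_2,\qquad \beta=\frac12\one,\qquad
  M=\frac14\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\ne0 .
\]
The two columns of $K_i$ coincide, so $K_iM=0$ and \eqref{eq:inv} holds for all data. Yet
for $A=-1$, $b=1$ and $\omega_i=1$ we have $K_i=-2\cdot3^{-i}\,\one^\T\neq0$.

Redundant stages are the only obstruction, and they do not lead to new methods.

\begin{thm}\label{thm:nec}
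Let $\beta\in\R_+^s$ and $\sigma(\Lambda)\subset\C_+$, and let $r$ be the rank of
$[\one,\Lambda\one,\dots,\Lambda^{s-1}\one]$. Suppose that \eqref{eq:inv} holds for $j=1$,
$\omega_1=1$ and all stable $A$ and all $b$. Then a step of size $1$ yields the same $P_+$
as $r$ ADI steps with shifts $-1/\mu$, where $\mu$ runs through $r$ of the eigenvalues of
$\Lambda$. If $r=s$, then $M=0$.
\end{thm}

\begin{proof}
Take $A=\diag(\lambda_1,\lambda_2)$ with $\lambda_1,\lambda_2<0$ and $b=\one$. The rows of
$X$ are $w(\lambda_i)^\Hh$, where $w(\lambda)=(I-\lambda S^\Hh)^{-1}u$. The last term of
\eqref{eq:defect} vanishes by assumption, so
\[
  w(\lambda_1)^\Hh(S+S^\Hh-uu^\Hh)\,w(\lambda_2)=0\qquad\text{for all }\lambda_1,\lambda_2<0 .
\]
The rational function $w$ is regular at $0$. Its values on the negative axis therefore span
the same space as its Taylor coefficients $(S^\Hh)^ku=D^{1/2}\overline\Lambda^{\,k}\one$.
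This space has dimension $r$, contains $u$ and is invariant under $S^\Hh$. Let the columns
of $U$ be an orthonormal basis of it, and put $S_0=U^\Hh SU$ and $u_0=U^\Hh u$. Then
\[
  S_0+S_0^\Hh=u_0u_0^\Hh,\qquad U^\Hh S=S_0U^\Hh,\qquad u=Uu_0 .
\]
If $r=s$, the first identity and \eqref{eq:N} give $M=0$. In general, the other two show
that the eigenvalues of $S_0$ are among those of $S$, and that $X=X_0U^\Hh$ for any data,
where $X_0=hu_0^\Hh+AX_0S_0$. Thus $(S_0,u_0)$ produces the same $h_+$ and $P_+$ as
$(S,u)$. The proof of Theorem~\ref{thm:main}(a)--(c) applies to $(S_0,u_0)$ without change.
\end{proof}

\section{Sylvester equation}\label{sec:sylv}
Consider \eqref{eq:sylv} with real $A$, $B$, $f$, $g$ and
$\sigma(A)\cap\sigma(B)=\emptyset$, so that $Y\mapsto AY-YB$ is injective. The method of
\cite[Sec.~4]{BerF19} uses $\hat\Lambda,\breve\Lambda\in\C^{s\times s}$ and nonzero complex
weights $\beta_k$ with
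\begin{equation}\label{eq:Msylv}
  D\overline{\breve\Lambda}+\hat\Lambda^\T D=\beta\beta^\T,\qquad D=\diag(\beta).
\end{equation}
We write $p$ for the vector $\hat h$ of that paper and $q$ for the row $\breve h^\Hh$. The
iteration starts from $p=f$, $q=-g^\T$, $Y=0$. With $\hat S=\hat\Lambda^\T$,
$\breve S=D\overline{\breve\Lambda}D^{-1}$ and the stages $\hat X=\hat\cH$,
$\breve X=D\breve\cH^\Hh$, one step reads
\begin{equation}\label{eq:stepsylv}
\begin{aligned}
  \hat X&=p\one^\T+A\hat X\hat S, & p_+&=p+A\hat X\beta,\\
  \breve X&=\beta q-\breve S\breve XB, & q_+&=q-\one^\T\breve XB,
  &\qquad Y_+&=Y+\hat X\breve X,
\end{aligned}
\end{equation}
and \eqref{eq:Msylv} becomes $\hat S+\breve S=\beta\one^\T$. Let $\mu_k$ and $\nu_k$ be the
eigenvalues of $\hat\Lambda$ and $\overline{\breve\Lambda}$, each list in any order. We
assume that all $I-\mu_kA$ and $I+\nu_kB$ are regular, so that the stages are unique.

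The $1$-stage step with parameters $(\mu,\nu)$ is \eqref{eq:stepsylv} with $\hat S=\mu$,
$\breve S=\nu$ and $\beta=\mu+\nu$, where we allow $\beta=0$. With $\hat X=x$ and
$\breve X=\beta y$ it is
\begin{equation}\label{eq:onesylv}
\begin{aligned}
  p&=(I-\mu A)x, & p_+&=(I+\nu A)x,\\
  q&=y(I+\nu B), & q_+&=y(I-\mu B), &\qquad Y_+&=Y+(\mu+\nu)xy .
\end{aligned}
\end{equation}
The ADI iteration \cite{BenLT09,Kue16} starts from $W=f$, $R=g^\T$, $Y=0$. Its step with
shifts $(\xi,\eta)$ is
\begin{equation}\label{eq:adisylv}
\begin{aligned}
  W&=(A-\xi I)V, & W_+&=(A-\eta I)V,\\
  R&=U(B-\eta I), & R_+&=U(B-\xi I), &\qquad Y_+&=Y+(\xi-\eta)VU .
\end{aligned}
\end{equation}

Here $\hat S$ and $\breve S$ need not be adjoint to each other. For part (b) below we
therefore keep the strategy of \cite{BerF19}, but use Cramer's rule in place of the
assumption made there that $A$ and $B$ are diagonalizable.

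\begin{thm}\label{thm:sylv}
Under the above assumptions the following hold.
\begin{enumerate}
\item[(a)] The step \eqref{eq:stepsylv} preserves the relation $AY-YB-fg^\T=pq$.
\item[(b)] It yields the same $p_+$, $q_+$ and $Y_+$ as the $s$ steps \eqref{eq:onesylv}
with the parameters $(\mu_k,\nu_k)$.
\item[(c)] Steps \eqref{eq:onesylv} with nonzero parameters $(\mu,\nu)$ yield the same
iterates $Y$ as ADI steps with the shifts $\xi=1/\mu$, $\eta=-1/\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Inserting the stage equations and $\hat S+\breve S=\beta\one^\T$ gives
\begin{equation}\label{eq:incr}
  A\hat X\breve X-\hat X\breve XB
  =A\hat X(\beta q-\breve S\breve XB)-(p\one^\T+A\hat X\hat S)\breve XB=p_+q_+-pq .
\end{equation}

(b) Put $\varphi(z)=\prod_k(1-\mu_kz)$ and $\psi(z)=\prod_k(1+\nu_kz)$, and let
\[
  G(z)=\begin{bmatrix}I-z\hat S&z\beta\\-\one^\T&1\end{bmatrix},\qquad
  \det G(z)=\det(I+z\breve S)=\psi(z).
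\]
Denote the columns of $[\hat X,p]$ by $x_1,\dots,x_{s+1}$. The first line of
\eqref{eq:stepsylv} says that $\sum_iG_{ik}(A)x_i$ is $0$ for $k\le s$ and $p_+$ for
$k=s+1$. Polynomials in $A$ commute, and the cofactor of the last diagonal entry of $G$ is
$\varphi$. So Cramer's rule gives $\psi(A)p=\varphi(A)p_+$. The same argument for the
transposed second line gives $q\varphi(B)=q_+\psi(B)$. The $s$ steps \eqref{eq:onesylv}
lead to the same two relations, and hence to the same $p_+$ and $q_+$. By \eqref{eq:incr},
both increments of $Y$ then solve $AE-EB=p_+q_+-pq$, so they coincide.

(c) For any square matrix $C$ we have $C-\xi I=-\xi(I-\mu C)$ and
$C-\eta I=-\eta(I+\nu C)$. Suppose that $W=cp$ and $R=-q/c$ for some $c\neq0$, as is the
case initially with $c=1$. Then $V=-(c/\xi)x$ and $U=y/(c\eta)$. Hence
$(\xi-\eta)VU=(\mu+\nu)xy$, and the hypothesis holds for the next step with $c\eta/\xi$ in
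place of $c$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For Lyapunov equations, the equivalence found by Bertram and Fa{\ss}bender is a statement
about the tableau alone. In scaled variables a Runge-Kutta step is invariant under unitary
changes of the stages, and under the condition \eqref{eq:M} the DIRK tableau is the Schur
form of the given one. Reading its stage equation column by column gives the ADI iteration.
The condition is necessary once redundant stages have been removed. For Sylvester equations
the equivalence holds without any assumption of diagonalizability.

\begin{thebibliography}{99}

\bibitem{BenLT09}
P.~Benner, R.-C.~Li, N.~Truhar, On the ADI method for Sylvester equations,
J. Comput. Appl. Math. 233 (2009) 1035--1045.

\bibitem{BerF19}
C.~Bertram, H.~Fa{\ss}bender, Lyapunov and Sylvester equations: A quadrature framework,
arXiv:1903.05383, March 2019.

\bibitem{BerF20a}
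C.~Bertram, H.~Fa{\ss}bender, A link between gramian based model order reduction and moment
matching, arXiv:2003.03101.

\bibitem{BerF20b}
C.~Bertram, H.~Fa{\ss}bender, Riccati ADI: Existence, uniqueness and new iterative methods,
arXiv:2004.11212.

\bibitem{But76}
J.~C.~Butcher, On the implementation of implicit Runge-Kutta methods,
BIT 16 (1976) 237--240.

\bibitem{Coo87}
G.~J.~Cooper, Stability of Runge-Kutta methods for trajectory problems,
IMA J. Numer. Anal. 7 (1987) 1--13.

\bibitem{DubKMM24}
V.~K.~Dubovoy, B.~Kirstein, C.~M\"adler, K.~M\"uller, Characteristic function of
M.~S.~Liv\v{s}ic and triangular models of bounded linear operators, arXiv:2312.17333.

\bibitem{HorJ13}
R.~A.~Horn, C.~R.~Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

\bibitem{Kue16}
P.~K\"urschner, Efficient Low-Rank Solution of Large-Scale Matrix Equations,
Ph.D. thesis, Otto-von-Guericke-Universit\"at Magdeburg, 2016.

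\bibitem{LiW02}
J.-R.~Li, J.~White, Low rank solution of Lyapunov equations,
SIAM J. Matrix Anal. Appl. 24 (2002) 260--280.

\bibitem{MulR18}
A.~P.~Mullhaupt, K.~S.~Riedel, Banded matrix fraction representation of triangular input
normal pairs, arXiv:1803.03904.

\bibitem{SchS24}
J.~Schulze, J.~Saak, A unifying framework for ADI-like methods for linear matrix equations
and beneficial consequences, arXiv:2406.13477.

\bibitem{Sim16}
V.~Simoncini, Computational methods for linear matrix equations,
SIAM Rev. 58 (2016) 377--441.

\bibitem{WolP13}
T.~Wolf, H.~K.~F.~Panzer, The ADI iteration for Lyapunov equations implicitly performs
$\mathcal H_2$ pseudo-optimal model order reduction, arXiv:1309.3985.

\end{thebibliography}

\end{document}
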